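# Stability of Blockchain Gossip on Weighted Networks Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

In the blockchain model of Gopalan, Sankararaman, Walid and Vishwanath, peers mine blocks at random times, and each contact delivers the sender's oldest block that the receiver lacks. The basic design question is which block rates a given network can sustain.

We prove that no algorithm answers this question for finite networks with Poisson mining, Poisson contacts, and arbitrary rational rates on miners and directed links. Stability is undecidable already with two miners, whereas with one miner the critical rate is computable to any precision. If the number of miners is unrestricted, the answer cannot even be approximated: any computable lower and upper bounds on the sustainable rate differ by a factor of more than $N^{1/7}$ on some network with $N$ peers. The construction needs unequal rates. It does not cover uniform mining with uniform gossip on an unweighted graph.

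## 1 Introduction

A blockchain is maintained by peers that create blocks and forward them over links of limited bandwidth. A block can be verified only after the blocks it references, so it is natural to forward older blocks first. If blocks are created too quickly, the backlog grows and the peers never again hold the same ledger.

Gopalan, Sankararaman, Walid and Vishwanath [1] turned this into a stochastic model. They showed that stability guarantees infinitely many confirmed blocks under two standard reference policies. They bounded the sustainable block rate in terms of conductance and cuts, and asked for sharper bounds. Gopalan and Stolyar [2] studied the same dynamics with general link and mining rates. They found the stability region for symmetric complete networks and for networks with unique routes. They also showed by example that the cut condition is not sufficient in general.

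One might still expect a general answer. With fixed routes, serving the oldest job first is stable whenever no server is overloaded [4]. Gossip that sends a random useful block is stable exactly under the cut condition [2, 3]. We show that oldest-first gossip has no such characterization, even approximately.

### 1.1 Contributions of this Paper

All results concern Poisson mining and contacts, with rational rates that may differ between miners and between directed links.

**Undecidability** – No algorithm decides whether a network with two miners is stable (Theorem 2). With one miner there is a critical rate, and it can be computed to any precision (Proposition 1).

**Inapproximability** – Given a program, we construct a network that is stable throughout a wide range of block rates if the program halts, and unstable throughout that range otherwise (Theorem 1). Hence no computable bounds are always within a factor $N^{1/7}$ of each other (Corollary 1).

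**Time between Consistent States** – The mean cycle length of a positive recurrent system has no computable upper bound (Corollary 2).

### 1.2 Organization of this Paper

Section 2 gives the model and Section 3 the results. Section 4 builds a computer from gossip links, and Section 5 ties the stability of the network to its output. Sections 6–8 discuss consequences, earlier work and open questions. The appendices contain the proofs.

## 2 System Model

### 2.1 Stochastic Network Model

**Peer-to-Peer Network** – There are $N$ peers, joined by directed links $(p,q)$ with rational rates $c_{pq}>0$. Peer $p$ holds a set $B_p(t)$ of blocks.

**Block Arrivals** – Blocks are mined as a Poisson process of rate $\lambda$. Each is placed independently at peer $p$ with rational probability $\pi_p$. A *miner* is a peer with $\pi_p>0$. Every peer is reachable from every miner. A *network* consists of the data $(c,\pi)$.

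**Communication** – Link $(p,q)$ *rings* as an independent Poisson process of rate $c_{pq}$. At a ring, $q$ receives the oldest block of $B_p\setminus B_q$, if there is one.

This is the block dissemination process of [1], with general rates as in [2]. We often use one immediate fact: when $q$ receives a block from $p$, it already holds every older block of $p$.

### 2.2 Stability

A block *leaves* when every peer holds it. The remaining blocks, listed by age with their holders, form a countable Markov chain. It is irreducible on the states reachable from the empty state. The system is *consistent* when the chain is empty.

In [1], stability means that consistency is almost surely restored infinitely often. In [2], it means positive recurrence. The systems we construct are either positive recurrent or transient, so our results hold under both definitions.

## 3 Main Results

Let $\mathcal M$ be a two-counter machine started with empty counters. Whether $\mathcal M$ halts is undecidable [14].

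**Theorem 1.** From $\mathcal M$ and an integer $R\ge4$, one can compute a network and a rational $\lambda_0>0$ with the following property. For every $\lambda\in[\lambda_0,R\lambda_0/2]$, the system is positive recurrent if $\mathcal M$ halts and transient otherwise. The network has at most $N_{\mathcal M}+CR^6$ peers, where $C$ is absolute and $N_{\mathcal M}$ does not depend on $R$.

**Theorem 2.** From $\mathcal M$, one can compute a network with two miners and a rational $\lambda_0>0$ for which the same dichotomy holds on $[\lambda_0,(1+10^{-9})\lambda_0]$. In particular, stability is undecidable for networks with two miners.

**Corollary 1.** Suppose an algorithm assigns rationals $0<\underline\mu\le\overline\mu$ to each network, so that the system is stable for all $\lambda<\underline\mu$ and unstable for all $\lambda>\overline\mu$. Then $\overline\mu/\underline\mu>N^{1/7}$ for some network.

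A *cycle* is an idle period together with the following busy period.

**Corollary 2.** No computable function of the network and a rational $\lambda$ bounds the mean cycle length of all positive recurrent systems with two miners.

**Proposition 1.** A network with one miner and at least two peers has a critical rate $\mu$: the system is positive recurrent for $\lambda<\mu$ and transient for $\lambda>\mu$. An algorithm computes $\mu$ to any prescribed precision.

These results are proved in Appendices E and F.

## 4 Computing with Oldest-First Gossip

Data will be stored in how far different peers have progressed through the sequence of blocks. A peer that is ahead keeps a link busy with old blocks and so prevents it from carrying younger ones. This gives a NOT gate.

### 4.1 Parameters and Heights

Set
$$\varepsilon=10^{-6}R^{-3},\quad K=\varepsilon^{-2},\quad \kappa=10^4,\quad \sigma=\frac1{2\kappa},\quad s=\frac1{100},\quad L=\frac{400R}{\varepsilon\sigma}.$$
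Miners $1,\dots,K$ produce *S-blocks*, each at rate $\lambda_S/K$. Miner $0$ produces *A-blocks* at rate $\varepsilon\lambda_S$. We assume $1+0.6\varepsilon\le\lambda_S\le R$, and put $\lambda_0=(1+\varepsilon)(1+0.6\varepsilon)$.

There are three kinds of links:

- *Slow* links have individually specified rates, whose sum we call $\Sigma$.
- *Delay* links have rate $10R$. A *delay line* is a path of $L$ of them.
- *Fast* links have rate $D=20\varepsilon^{-2}(\Sigma+2R)$.

The fast and delay links will form an acyclic graph. Every miner has a fast link to a peer $Z$, and a *feed* is a slow link from $Z$. A peer $F$, the *floor*, has a fast link to every other peer. The links into $F$ are specified in Section 5.

Number the blocks of each type by age. At time $t$, S-block $x$ has *height* $(x-t)/\varepsilon$, and A-block $j$ has height $(j/\varepsilon-t)/\varepsilon$. Up to fluctuations, higher blocks are younger. Let $h_q(t)$ and $g_q(t)$ be the heights of the youngest S-block and the youngest A-block of $q$. If $q$ receives S-blocks in order at rate $1+\varepsilon\xi$, then $h_q$ has slope $\xi$.

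We work on a *good event*, defined in Appendix A, on which fluctuations up to time $t$ are at most $\nu(t)=\nu_0+t^{2/3}$. Let $\eta(t)=\eta_0+t^{2/3}$, where $\eta_0\ge\nu_0$. We write:

- $X\lesssim Y$ for $X\le Y+O(\eta)$;
- $X\approx Y$ for $|X-Y|=O(\eta)$;
- $X\ll Y$ when $Y-X$ exceeds a sufficiently large multiple of $\eta$.

Constants depend only on the network. Statements about slopes hold up to $O(\eta)$ on every subinterval.

We use two kinds of start. One is at time $T_0=0$, from an arbitrary state with at most $\eta_0$ blocks. The other is at a large time $T_0$, from the *prepared state* of Appendix E.1. We say that *the floor is low* while $h_F,g_F\lesssim-t/20$.

### 4.2 Components

**Rays** – The peer $\mathrm{Ray}(\theta)$ has a feed of rate $(1+\varepsilon)(1+\varepsilon\theta)$.

**Plain Peers** – A peer $\Gamma$ has a slow link of rate $\varepsilon(1+\varepsilon/2)$ from miner $0$ and a fast link from $\mathrm{Ray}(\sigma)$. A *plain* peer has a fast link from $\Gamma$. Three kinds of plain peer do arithmetic:

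- A *max peer* has fast links from its inputs.
- A *min peer* has a slow link of rate $3/4$ from each of its two inputs.
- A *peak peer* of slope $\xi\in[s,2s]$ has a fast link from its input and a feed of rate $1+\varepsilon\xi$.

Every min or peak peer that we use has an input of height $\lesssim2st$.

**Gates** – A *pair* with plain input $p$ and slope $v$ consists of an inner peer $u$ and an output $o$. It has slow links $p\to u$ and $u\to o$ of rate $3\varepsilon$, and $o$ has a feed of rate $1+\varepsilon v$.

For $\sigma\le\theta<v\le1$ and $\theta\le2s$, a $\mathrm{Gate}(\theta,v)$ is such a pair with fast links from $\mathrm{Ray}(\theta)$ to $u$ and $o$. Put $v^-=(v-1)/(1+\varepsilon)$. The gate is:

- *at rest* when $g_u\approx h_o\approx\theta t$;
- *inhibited* when $h_p\gg\theta t$;
- *released* on an interval if, up to $O(\eta)$ on each subinterval, at least three quarters of the rings of $p\to u$ occur while $p$ has no S-block that $u$ lacks.

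In particular, a gate is released when $h_p\ll\theta t$. The peers of this section, other than the miners, $Z$ and $F$, form the *circuit*.

**Lemma 1.** While the floor is low, the following hold.

(a) $\mathrm{Ray}(\theta)$ has $h\approx g\approx\theta t$, and plain peers have $g\approx t/2$. Max and min peers follow the maximum and minimum of their inputs' heights $h$. For a peak peer, $h-\xi t$ follows the running maximum of its initial value and $h_{\rm input}-\xi t$.

(b) A gate's output satisfies $\theta t\lesssim h_o\lesssim\min(v,1/2)\,t$ and has slope between $v^-$ and $v$.

(c) Suppose a gate is inhibited from time $t'$. From time $(1+\varepsilon)t'$, its output has slope $v^-$ until it meets $\theta t$, and the gate then stays at rest. If $h_o(t')\approx t'/2$, this begins at time $t'$.

(d) If a gate is released from time $t'$, then $h_o(t)\gtrsim\min\{t/2,\ \theta t'+v(t-t')\}$. The two sides are $\approx$ if $h_o(t')\approx\theta t'$.

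Appendix B contains the proof.

### 4.3 The Clock

The clock consists of three copies of $\mathrm{Gate}(\sigma,1)$, indexed modulo $3$, with output heights $C_j$. The input of gate $j$ is the end of a delay line of plain peers that starts at the output of gate $j+1$.

The delay lines are needed because a resting output is still a few blocks ahead of its ray most of the time. They filter out these small leads.

Call the clock *regular* if there are times $t_n$ with $t_{n+1}\approx\kappa t_n$ such that
$$C_n(t)\approx\begin{cases}\min\{t/2,\ \sigma t_{n-1}+t-t_{n-1}\},&t_{n-1}\le t\le t_n,\\ E_n:=t_n/2,&t_n\le t\le t_{n+1},\\ \sigma t,&t_{n+1}\le t\le t_{n+2}.\end{cases}\tag{1}$$

**Lemma 2.** Suppose the floor stays low. If some $C_j(t^*)\ge st^*$ at a time $t^*\gg0$, then the clock is regular from a time at most $2\kappa^2t^*$. From the prepared state it is regular at once. The error constants do not depend on $n$.

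Appendix B contains the proof.

### 4.4 The Program

We encode $\mathcal M$ in a piecewise affine map, whose last coordinate we call its *life*.

**Lemma 3.** From $\mathcal M$ one can compute a map $\Phi:\mathbb R^d\to[0,1]^d$ with the following properties. Each coordinate is built by minima and maxima from rational constants and rational terms $az_i+b$, with $|a|\ge1/7$ and $|b|\le6|a|$.

(a) If $\mathcal M$ halts, there is a $k$ such that $\Phi^k(z)$ has life $0$ for every $z$.

(b) Otherwise there are $z^*\in[0,1]^d$ and $\delta>0$ such that every sequence with $\|z^0-z^*\|_\infty\le\delta$ and $\|z^{j+1}-\Phi(z^j)\|_\infty\le\delta8^{-j}$ has life at least $3/4$ forever.

Let $w_0=1/(44a_{\max})$, where $a_{\max}\ge1$ bounds all the slopes $|a|$. Put $\theta(w)=s/(1-w)$.

A *register* has a *scale* $l\in\{w_0,w_0/\kappa\}$ and belongs to a *bank* $j\in\mathbb Z/3$. It is a peak peer of slope $s$ with input $\min(C_j,X)$. Here $X$ is an expression formed by min and max peers, clipped between the rays $\theta(l)$ and $\theta(2l)$. For $n\equiv j$, the *content* of the register in phase $n$ is $(h-st)/E_n$ at time $t=100t_n$.

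The expression for a new content may use three kinds of term, where $w$ is a content of the preceding bank.

| Term | Implementation |
|---|---|
| a constant $w'\in[l,2l]$ | $\mathrm{Ray}(\theta(w'))$ |
| $w/\kappa$ | the register holding $w$ |
| $\beta-\alpha w$, with $\alpha>0$ and $0<\beta\le1/2$ | $\mathrm{Gate}(\theta(\gamma),\theta(\beta))$ reading that register, with $\gamma=\beta/(1+\kappa\alpha)$ |

The banks are wired as follows.

1. Bank $0$ holds $w_i=w_0(1+z_i)$.
2. Bank $1$ computes the copies $w_i/\kappa$ and the reflections $3w_0-w_i$. Only the copies have scale $w_0/\kappa$.
3. Bank $2$ computes $w_0(2-\Phi_i(z))$.
4. Bank $0$ computes the reflections of bank $2$.

In step 3, a term $w_0(2-az_i-b)$ has the form $\beta-\alpha w$. If $a>0$, then $w$ is the copy and $\alpha=\kappa a$. If $a<0$, then $w$ is the reflection and $\alpha=|a|$. In both cases $\beta\le22|a|w_0\le1/2$.

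A term with $\beta\le0$ is replaced by the constant $w_0$, and constants are clipped to $[l,2l]$. Neither change affects the clipped expression. Every gate that reads a register of scale $l$ then has
$$\gamma\le l/100.\tag{2}$$

**Lemma 4.** Suppose the floor is low and the clock is regular. Write the contents of bank $0$ in phase $3j$ as $w_0(1+z^j)$. After three phases, or at once from the prepared state,
$$z^{j+1}=\Phi(z^j)+O\big(\eta(t_{3j})/t_{3j}\big).$$
Moreover, if the life register of bank $0$ acquires content $w$ in phase $n$, then its input has height $\lesssim\theta(w)t$ on $[t_{n-1},t_{n+2}]$. Equality holds up to $O(\eta)$ at time $(1-w)E_n/s$.

Lemmas 3 and 4 are proved in Appendix C.

The circuit has two further parts. The *watchdog* $\Psi$ is a peak peer of slope $s_1=\theta(3w_0/2)$, with the same input as the life register of bank $0$. The *alarm* is a $\mathrm{Gate}(s_2,1)$ with input $\Psi$, where $s_2=s_1+sw_0/(8\kappa^3)$. A live computation lifts the watchdog every three phases and so keeps the alarm inhibited.

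## 5 Stability Analysis

Every peer keeps up with $F$, so stability depends on the speed of $F$. We make $F$ slow while the computation is alive and fast once it dies.

**The Brake** – The brake is a pair $(u,o)$ of slope $0.3$, with an additional fast link $o\to u$. Its input is a max peer that copies the alarm's output. A delay line runs from $u$ to a peer $P$. The peers of this line are not plain, and the first of them has a fast link from miner $0$. Let $y(t)$ be the number of S-blocks held by $u$ or $o$ but not by $F$.

**The Lanes** – The floor has a feed of rate $1+0.9\varepsilon$. For each miner $k$ there is also a *lane* $P_k\to U_k\to F$. Both of its links have rate $c_k$, where
$$c_0=8\varepsilon R,\qquad c_k=2R/K\quad(k\ge1).$$
The peer $P_k$ has fast links from $P$, from miner $0$ and from miner $k$.

This completes the network for Theorem 1. For Theorem 2, take $R=4$, use a single S-miner, keep only lane $0$, and assume $\lambda_S\le1+0.8\varepsilon$.

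When the brake is ahead of $F$, all lanes carry the same old blocks, which the feed almost always delivers first. When it is not, each lane carries its own miner's blocks, and their capacities add up.

**Lemma 5.** Suppose that $Z$ and $P$ hold the oldest block missing at $F$, except on a set of times of measure $O(\eta)$. Then the floor is low.

**Lemma 6.** There are constants $C_3$ and $M_0$ with the following property. Suppose that the floor is low and the alarm's output is $\approx t/2$ on $[t',t'']$, where $t'\gg0$. Then $y\le M_0$ on at least half of $[C_3t',t'']$, up to measure $O(\eta)$.

An arbitrary initial state raises a further difficulty. The brake might hover near $F$, letting the floor move fast enough to disrupt the circuit but too slowly to clear the backlog. The next lemma rules this out.

Start at time $0$ with $n$ blocks, and take $\eta_0=n$ and $\nu_0=n^{2/3}$. Let $\tau$ be the first time after $C_1n$ at which $F$ misses at most $n/4$ S-blocks. The constant $C_1\ge1$ is fixed in Lemma 8.

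**Lemma 7.** There is a constant $C_2\ge1$ such that the following holds for every fixed $H\ge C_1$, with probability tending to $1$ as $n\to\infty$, uniformly in the initial state. Either $\tau\le C_2Hn$, or at all times in $[C_1n,Hn]$ outside a set of measure $n/4$, we have $y>M_0$ and $P$ holds the oldest block missing at $F$.

Appendix D proves Lemmas 5–7.

## 6 Blockchain System Design Insights

The instability in Theorem 1 is not caused by a shortage of bandwidth. Every miner has a private route to $F$ with at least twice the capacity it needs, and $F$ has a fast link to everyone. The cut condition therefore holds. By [2, Theorem 3.2], all these networks are stable over the stated range if links send a random useful block.

The difficulty comes from the oldest-first order. A designer who keeps that order and wants tight, computable guarantees must restrict the class of networks. By Corollary 2, a simulation horizon long enough to cover the mean cycle of every positive recurrent network cannot be computed either.

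## 7 Related Work

**Block Dissemination** – The closest papers are [1] and [2]. The three-peer example in [2] shows that oldest-first links can waste capacity on duplicate transmissions, and our lanes use this effect. Massoulié et al. [3] proved that random useful forwarding is maximally stable for one source. The existence of the threshold in Proposition 1 is an instance of the saturation rule of Baccelli and Foss [5], which [1] brought to this model.

**Undecidability in Stochastic Networks** – Gamarnik [6] proved that stability is undecidable for constrained random walks and for generalized priority policies. Gamarnik and Katz [7] did so for static priorities, with deterministic arrivals and services and some finite buffers. They use the network of Rybko and Stolyar [12] as a component, and the growing cycles of our clock resemble that example.

Baeumer and Kresin [8] prove that stationarity is undecidable for signed ReLU Hawkes processes. There too, one must cover all initial states and control Poisson noise forever.

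In those models, the reduction can prescribe transitions, priorities or signs of interactions. Here every link follows the same rule, and only the rates can be chosen.

**Computation by Dynamical Systems** – Encoding stacks by piecewise affine maps goes back to Moore [11]. The recursion in Lemma 11 is a version of Hooper's [9]. Blondel et al. [10] used Hooper's theorem to obtain undecidability of global stability, and Lemma 3 follows their approach.

## 8 Concluding Remarks

On weighted networks, the stability region of oldest-first gossip is neither decidable nor approximable within a factor $N^{1/7}$. Our networks are large, and their rates span many orders of magnitude. We have not optimized the exponent.

We do not know whether stability is decidable under the uniform mining and uniform neighbor selection used for the bounds in [1].

## Appendix A: Fluctuations and Delay Lines

### A.1 The Good Event

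We use finitely many auxiliary Markov chains, started from zero at time $T_0$. They are the chains $Q$ of Section A.3 and the $M/M/1$ queues that dominate lags across fast links. Their return times have exponential moments.

The good event is that, for all $t\ge T_0$, each of the following is at most $\nu(t)$:

- the deviation of each mining process from its mean;
- the deviation of each link's number of rings from its compensator, counted over all times and over each of the finitely many state-defined sets of times used below;
- the size of each auxiliary chain, and the deviation of each of its occupation times used below from the stationary mean.

By the laws of the iterated logarithm for Poisson and regenerative processes, the good event has probability tending to $1$ as $\nu_0\to\infty$. This is uniform in the initial state, since a count of rings over a predictable set of times is a time-changed Poisson process.

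Most estimates below use a last-exit argument. To prove $X\lesssim Y$, it suffices that this holds initially and that $X-Y$ increases by $O(\eta)$ on any interval where $X\gg Y$.

### A.2 Supply of Blocks

**Lemma 8.** On the good event, the following hold.

(a) For each fast or delay link $(p,q)$, we have $|B_p\setminus B_q|=O(\eta)$. Every block reaches $Z$, and every block of miner $0$ or $k$ reaches $P_k$, within time $O(\eta)$.

(b) If a block $b$ reached $q$ along a path from $Z$, then $q$ holds every older block, except possibly some mined in the last $O(\eta)$ time units.

(c) $F$ holds all but $O(\eta)$ of the A-blocks older than its youngest block.

If $T_0=0$, there is a constant $C_1$ such that after time $C_1\eta_0$ the initial blocks have left, and (a)–(c) hold with $\nu$ in place of $\eta$.

*Proof.* (a) Let $W_p$ be the set of blocks held by $p$ or by a peer joined to $p$ by a path of fast and delay links. It grows only through mining and slow links. Its growth rate is at most $D/20$, and at most $5R$ if $p$ is the tail of a delay link.

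By induction along the acyclic order, $B_p$ is within $O(\eta)$ of $W_p$. Each fast or delay link leaving $p$ therefore drains its lag at least twice as fast as the lag grows. The time bounds follow because links serve the oldest block first.

(b) When $Z$ sent $b$, it lacked $O(\eta)$ older blocks, all recently mined. On receiving $b$, each peer on the path holds all other older blocks. The exceptions reach $Z$ within time $O(\eta)$. They then cross each link of the path before $b$ does, or within a further time $O(\eta)$.

(c) Blocks reach $F$ from $Z$ or from some $P_k$. These peers lack only $O(\eta)$ A-blocks, and older blocks go first.

Finally, the initial lags drain in time $O(\eta_0)$. The blocks mined by then leave through $Z$ and $F$ in a further time $O(\eta_0)$. After that, only fluctuations contribute to the errors. ∎

### A.3 A Dominating Chain

Consider a pair $(u,o)$ whose feed has rate $a$, a delay line leaving the pair, and a *base* Poisson clock of rate $r$. We need three cases:
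$$(a,r)=\big(1+\varepsilon,\ (1+\varepsilon)(1+\varepsilon\sigma)\big),\quad(1+0.3\varepsilon,\ 1+0.9\varepsilon),\quad(1+0.3\varepsilon,\ 1+0.4\varepsilon).$$
In each, $\Delta:=r-a-9\varepsilon^2/a\ge\varepsilon\sigma/2$.

Define a chain $Q=(Q_o,Q_0,Q_1,\dots,Q_L)$ by the following updates.

| Ring | Update |
|---|---|
| feed of $o$ | $Q_o\leftarrow Q_o+1$, then $Q_0\leftarrow\max(Q_0,Q_o)$ |
| input link of $u$ | $Q_0\leftarrow Q_0+1$ |
| $u\to o$ | $Q_o\leftarrow\min(Q_o+1,Q_0)$ |
| $i$th delay link | $Q_i\leftarrow\max(Q_i,Q_{i-1})$ |
| base | every positive coordinate decreases by $1$ |

A process $\ell$ *obeys the rules* if after each such ring it is at most the update of its previous value, and it increases at no other time.

**Lemma 9.** The return time of $Q$ to $0$ has an exponential moment, and $\mathbb P(Q_L>0)\le1/5$ in equilibrium. If $\ell$ obeys the rules from a time at which its coordinates are at most $m$, then $\ell\le Q$ after a further time $O(m+\nu)$, on the good event.

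*Proof.* The gap $k=Q_0-Q_o$ is dominated by an $M/M/1$ queue with rates $3\varepsilon$ and $a$. Let $V=Q_o+3\varepsilon k/a$. It has jumps of size at most $1$, at total rate at most $3$. Its drift is at most $-\Delta$ when $Q_o>0$, and at most $2$ otherwise.

Hence $e^{\zeta V}+Ce^{\zeta k}$ satisfies a geometric drift condition for small $\zeta$ and large $C$. Since $Q_L\le\dots\le Q_0$, the first claim follows.

The drift of $V^2$ is at most $-2\Delta V+5k+3$, so $\mathbb EQ_0\le4/\Delta$ in equilibrium. By telescoping, the upward drift of $Q_1+\dots+Q_L$ is at most $10RQ_0$. Its downward drift is at least $L\mathbf 1\{Q_L>0\}$. Thus
$$\mathbb P(Q_L>0)\le\frac{40R}{\Delta L}\le\frac15.$$

Every update preserves $\ell\le Q+m$. A base ring at which $Q=0$ replaces a positive $m$ by $m-1$, and such rings have a positive rate. ∎

The *prefix* of a peer is the set of blocks older than its oldest missing block.

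**Lemma 10.** Let the base clock be the feed of a peer $f$. Suppose that from time $t'$:

- the feeds of $f$ and $o$, and the input link of $u$, always deliver the receiver's oldest missing block;
- all other blocks entering the pair from outside belong to $f$, as do all S-blocks entering the delay line other than from the pair.

Suppose that at time $t'$, the blocks of the pair and the S-blocks of the line extend at most $m$ places beyond the prefixes of $u$, $o$ and $f$. Then after a further time $O(m+\nu)$, the pair holds at most $Q_0$ blocks outside $f$. Moreover, the end of the line then holds no S-block outside $f$ whenever $Q_L=0$.

*Proof.* Within time $O(m+\nu)$, both prefixes of the pair pass every block that the pair held at time $t'$. From then on, every block that $u$ or $o$ holds beyond its prefix belongs to $f$. Indeed, a transfer within the pair delivers either the receiver's oldest missing block or a block beyond the sender's prefix.

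Let $\ell_o$ count the blocks in the prefix of $o$ that $f$ lacks. Let $\ell_0$ be the larger of this count and the same count for $u$. For the $i$th peer of the line, let $\ell_i=0$ if it has no S-block outside $f$. Otherwise, let $\ell_i$ count the blocks missing at $f$ up to the youngest such S-block.

A delivery by the feed or the input link extends a prefix by one block, followed only by blocks of $f$. A transfer within the pair, or along the line, cannot raise the receiver's count above the sender's. A ring of $u\to o$ raises $\ell_o$ by at most one. A base ring lowers every positive count by one. So $\ell$ obeys the rules, and Lemma 9 applies. ∎

## Appendix B: Proofs for the Components and the Clock

### B.1 Proof of Lemma 1

All claims are trivial while $t=O(\eta)$. Later, $F$ lies below the circuit, and $Z$ holds all blocks up to height $0.6t-O(\eta)$. As long as the circuit stays below that height, its peers receive each type in order, and Lemma 8(b) gives $g\gtrsim h$. The bounds below show that it does stay there.

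**Rays and A-heights.** The formula for rays follows by counting rings. The slow link into $\Gamma$ carries only A-blocks, so $g_\Gamma\approx t/2$ and $h_\Gamma\approx\sigma t$.

An A-block in the circuit came through $\Gamma$, $F$ or $Z$. In the last case, Lemma 8(b) applies. Hence every circuit peer has
$$g\lesssim\max(t/2,h).$$

**Gates.** The input link is too slow to lift $h_u$ above its ray. So $h_u\approx\theta t$ and $\theta t\lesssim g_u\lesssim t/2$.

Above the ray, $o$ receives S-blocks only from its feed, so its slope is at most $v$. Each feed ring extends its prefix, so its slope is at least $v^-$. Also $g_o\lesssim\max(g_u,h_o)$. There are two regimes.

- If $h_o\gg g_u$, the feed must supply both types, and the slope is $v^-$.
- Suppose $h_o\ll g_u$. While $g_o<g_u$, every ring of the feed and of $u\to o$ is useful. S-blocks account for a rate of at most $1+\varepsilon v$, so $o$ gains A-blocks at rate at least $3\varepsilon$. Within time $O(\eta)$, therefore, the oldest block missing at $o$ is always an S-block, and the slope is $v$.

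This proves (b).

If the gate is inhibited, its input link always has an S-block of height $\approx\theta t$ to send. It sends no A-block while $g_u\gg\theta t$. So $g_u$ falls with slope $-1/\varepsilon$ and reaches the ray by time $(1+\varepsilon)t'$. This gives (c).

If the gate is released, $u$ gains A-blocks at rate at least $9\varepsilon/4$ while $g_u\ll t/2$. So $g_u$ rises with slope at least $1/\varepsilon$ until it reaches $t/2$. This gives (d).

**Plain peers.** These form an acyclic network, and we argue in its order. Lemma 8(a) handles max peers and delay lines.

Min and peak peers have $h\ll g$, so their slow links deliver an S-block whenever the sender has a new one. All their inputs gain S-blocks at rates between $0.9$ and $1.1$. A min peer gains them at rate $3/2$ when it is below both inputs, and at rate at most $3/4$ when it is above one. It therefore follows the minimum. A peak peer keeps up with its input, always has slope at least $\xi$, and has slope exactly $\xi$ above its input. ∎

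### B.2 Proof of Lemma 2

We first show that
$$\text{while clock gate }j+1\text{ is inhibited and at rest, gate }j\text{ is released.}\tag{3}$$
Apply Lemma 10 to gate $j+1$, with $f=\mathrm{Ray}(\sigma)$ and $m=O(\eta)$. The lag of the inner peer of gate $j$ behind $f$ is dominated by an $M/M/1$ queue of load at most $1/20$. When this queue is empty and $Q_L=0$, the input of gate $j$ has no S-block to send. Such times have density at least $3/4$, which proves (3).

Clock gates have $v^-=0$, so their outputs are nondecreasing up to $O(\eta)$.

**One phase.** Suppose that at time $t_n$ we have $C_n\approx t_n/2$ and the other two gates are at rest. Gate $n+2$ reads $C_n$ and is inhibited. By (3), gate $n+1$ is released and rises as in (1). It inhibits gate $n$, whose output stays at $E_n$ until $\sigma t$ reaches it at time $t_{n+1}\approx\kappa t_n$. The same configuration then recurs with the indices shifted.

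We define $t_{n+1}$ as the actual first time at which $C_n-\sigma t$ falls below a fixed large multiple of $\eta$. By then, the other two outputs have been at rest or at height $t/2$ for a time of order $t_n$. Their errors no longer depend on the errors at $t_n$, so the constants do not accumulate. The prepared state is a state in the middle of such a phase.

**Reaching this configuration.** Suppose $C_j(t^*)\ge st^*$. Let $t'$ be the last time before $t^*$ at which $C_{j+1}\approx\sigma t$. Gate $j$ is inhibited between $t'$ and $t^*$. By Lemma 1(b) and (c),
$$C_j(t')\gtrsim st^*-\varepsilon t'\ge st^*/2.$$
In particular, $t'\gtrsim st^*$.

Let $t''\ge t'$ be the first time at which $C_{j-1}\approx\sigma t$. Until $t''$, gate $j+1$ is inhibited, so it is at rest from time $1.1t'$. By (3), gate $j$ is released from then on. Monotonicity of $C_j$ and Lemma 1(d) give $C_j\gtrsim st/4$ on $[t',t'']$. So gate $j-1$ is inhibited there, and $t''\le1.1\kappa t'$.

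Let $t'''$ be the first time after $t''$ at which $C_j\approx\sigma t$. Since $s/4=50\sigma$, we have $t'''\gtrsim50t''$. Until $t'''$, gate $j-1$ stays inhibited, and it is at rest from time $1.1t''$.

Gate $j+1$ is then released. It inhibits gate $j$ from time $1.2t''$ and reaches height $t/2$ by time $2.3t''$. Consequently $t'''\le1.3\kappa t''\le2\kappa^2t^*$, and the required configuration holds at $t'''$. ∎

## Appendix C: Proofs for the Program

### C.1 A Machine that Halts from Every Configuration

A *stack machine* has finitely many states and finitely many stacks over $\{0,1,\bot\}$. Depending on its state and top symbols, it either halts or takes a step. A step changes the state and pushes, pops or leaves each stack. The symbol $\bot$ is never popped. Stacks may contain arbitrary infinite words.

**Lemma 11.** From $\mathcal M$ one can compute a stack machine with the following properties. If $\mathcal M$ halts, all runs halt within a common number of steps. Otherwise, some run whose initial stacks end in $\bot^\infty$ is infinite.

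*Proof.* We use a larger alphabet, coded by binary words of fixed length, and halt on any malformed or unexpected symbol.

Two stacks $X$ and $Y$ hold tokens and separators. Let $|X|\le\infty$ be the number of consecutive tokens at the top of $X$. Other stacks hold return addresses, nested copies of $\mathcal M$, and a log of their steps. The procedure $\mathrm{Run}(X,Y)$ is as follows.

1. Push a separator on $Y$, and start a fresh copy of $\mathcal M$ above separators.
2. While $|X|>0$: pop a token from $X$; call $\mathrm{Run}(Y,X)$; perform and log one step of the copy; push a token on $Y$. If the copy halts, the whole machine halts.
3. While $|Y|>0$: pop a token from $Y$; undo the last logged step; call $\mathrm{Run}(Y,X)$; push a token on $X$.
4. Remove what step 1 pushed, and return.

If there is no return address, the machine adds a token to $X$ and calls $\mathrm{Run}(X,Y)$ again.

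The *budget* of a call is the initial count of its first argument. A call with finite budget $b$ makes only calls with smaller budgets. By induction, within a time bounded in terms of $b$, it either halts the machine or simulates $b$ steps and returns with all stacks restored. So if $\mathcal M$ does not halt, the run from empty stacks is infinite.

Suppose $\mathcal M$ halts after $J$ steps. A call with budget at least $J$ halts the machine within its first $J$ iterations, whose subcalls have budgets below $J$. Thus every fresh call ends within a common time bound.

Now start from any configuration. The current invocation makes at most $J+2$ further iterations of each loop, since otherwise it makes a call with budget at least $J$. So it halts or returns in bounded time.

Suppose it returns with count $b$ in its first argument. If $b>J$, its caller's next call has budget at least $J$. Otherwise the caller halts, or returns in bounded time with count at least $b+1$. The machine therefore halts after at most $J+2$ such returns. ∎

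### C.2 Proof of Lemma 3

Assign the maps $(z+1)/7$, $(z+3)/7$ and $(z+5)/7$ to the three symbols. Encode a stack as the limit of the composition of the maps of its symbols, with the top symbol outermost. A push applies one of these maps, and a pop applies an inverse. Encode the $m$ states by the centers of the intervals $[2i-1,2i]/(2m+1)$.

Each non-halting rule $r$ corresponds to a box, the product of a state interval and one of $[1,2]/7$, $[3,4]/7$, $[5,6]/7$ for each stack. Let $\mu_r(z)$ be the minimum of the signed distances to its faces, positive inside. Let $\phi_{ri}$ be the rule's affine action on coordinate $i$. On the state coordinate, this action is constant.

Put $\Lambda=100(2m+1)$. Define $\Phi$ by clipping the following to $[0,1]$:
$$\Phi_i(z)=\max_r\min\{\phi_{ri}(z_i),\ 1+\Lambda\mu_r(z)\},\qquad \Phi_{\rm life}(z)=\min\{z_{\rm life},\ \Lambda\max_r\mu_r(z)\}.$$
The coefficients satisfy the stated bounds. Distinct boxes are at least $1/\Lambda$ apart in the maximum norm, so $\Phi$ applies rule $r$ on box $r$.

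(a) If $\Phi^k(z)$ has positive life, then $z,\dots,\Phi^{k-1}(z)$ all lie in boxes. Read symbols from each stack coordinate of $z$ for as long as possible, and extend finite words arbitrarily. The resulting configuration runs for $k$ steps. Lemma 11 bounds $k$.

(b) Let $z^*$ encode the start of the infinite run, with life $1$. Every point of this run has $\max_r\mu_r\ge2/\Lambda$. While the errors are below $1/\Lambda$, the correct rules are applied, and life changes only through the summable perturbations.

Let $e_j$ be the error in a stack coordinate, and let $d_j\le d_0+j$ be the number of symbols above the stack's initial tail $\bot^\infty$. The rules preserve $7^{d_j}e_j$, and the $j$th perturbation changes it by at most $\delta\,7^{d_0+j+1}8^{-j}$. Since $d_j\ge0$, all errors stay below $1/\Lambda$ if $\delta$ is small. ∎

### C.3 Proof of Lemma 4

Call $h-st$ the *offset* of a peer. Consider a register of scale $l$ in bank $n$.

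On $[3t_{n-1},25t_n]$, we have $C_n\gtrsim2st$. The lower clipping ray therefore gives the register an offset $\gtrsim slt$ there. Offsets do not decrease, so the offset is $\gtrsim slt/4$ up to time $100t_n$.

By (2), a gate reading this register has $\theta(\gamma)-s\le sl/50$. The gate is thus inhibited throughout, and it is at rest on $[t_n,100t_n]$ because $v^-\le-0.9$. In the prepared state, these gates are at rest at time $100t_0$ by construction.

On $[100t_n,t_{n+2}]$, we have $C_n\lesssim st$, so the register follows the line $st+wE_n$. Write $\theta=\theta(\gamma)$ and $v=\theta(\beta)$. The line crosses $\theta t$ at
$$t'=\frac{wE_n}{\theta-s}>100t_n.$$
By Lemma 1(d), the gate's output on $[t_n,t_{n+2}]$ is $\approx\max\{\theta t,\ \theta t'+v(t-t')\}$.

Now consider a register of scale $l'$ in bank $n+1$. Before time $100t_n$, the upper clipping ray keeps its offset $\lesssim4l't_n$. This is less than $l'E_{n+1}$, so it does not affect the new content.

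On $[100t_n,100t_{n+1}]$, the register's input is $\approx\min(X,E_{n+1})$, and $X-st$ is nondecreasing. Its content is therefore, up to $O(\eta/t_n)$,
$$\langle X\rangle=1-\frac{sT_X}{E_{n+1}},$$
where $T_X$ is the time at which $X$ reaches $E_{n+1}$. The operation $\langle\cdot\rangle$ commutes with minima and maxima.

For the ray $\theta(w')$, its value is $w'$. For the line $st+wE_n$, its value is $w/\kappa$. For the ramp $\theta t'+v(t-t')$, its value is
$$1-\frac sv-\frac{s(1-\theta/v)}{\kappa(\theta-s)}\,w=\beta-\frac{\beta-\gamma}{\kappa\gamma}\,w=\beta-\alpha w.$$
A gate thus contributes $\max(\gamma,\beta-\alpha w)$. Gates are used only in expressions of scale $w_0>\gamma$, so clipping removes $\gamma$. Three successive phases give the first claim.

For the life register of bank $0$, the expression $X$ is a single clipped gate output. So $X(t)/t$ is nondecreasing while the register's clock is above its ray, and it equals $\theta(w)$ at $T_X=(1-w)E_n/s$. After that time, the clock bounds the input by $\max(E_n,\sigma t)$. This gives the second claim. ∎

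## Appendix D: Proofs from Section 5

### D.1 Proof of Lemma 5

Let $\mathcal T_k$ be the set of times at which $U_k$ holds the oldest block missing at $F$, or $P_k$ lacks a block of $P$. At times of the first kind, each feed ring of $F$ removes a block from $B_{U_k}\setminus B_F$. Times of the second kind have density at most $5R/D\le c_k$. Hence
$$|\mathcal T_k\cap[t',t]|\lesssim2c_k(t-t')+|B_{U_k}(t')\setminus B_F(t')|.\tag{4}$$

Call a delivery to $U_k$ *early* if its block is younger than the oldest block missing at $F$ and comes from $P_k$. Apart from the exceptional times in the hypothesis, early deliveries occur only during $\mathcal T_k$.

By (4) with $t'=T_0$, there are $\lesssim2c_k^2t$ early deliveries by time $t$. All but one of the blocks of $B_{U_k}\setminus B_F$ are early or initial, so this set also has size $\lesssim2c_k^2t$. Using (4) again, the number of early deliveries in $[t',t]$, over all lanes, is
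$$\lesssim2(t-t')\sum_kc_k^2+2t\sum_kc_k^3.\tag{5}$$
Our parameters give $\sum c_k^2\le68R^2\varepsilon^2$ and $\sum c_k^3\le520R^3\varepsilon^3$.

A block that lane $k$ passes to $F$ is early, is initial, or is passed during $\mathcal T_k$. So $F$ holds $\lesssim(1+0.9\varepsilon+4\sum c_k^2)t$ blocks. Its oldest missing block therefore has height $\lesssim-0.09t$.

Consider the youngest A-block held by $F$ or any $U_k$. Let $t'$ be the last time it changed other than by an early delivery, or $T_0$ if there is no such time. Its height at $t'$ was $\lesssim-0.09t'$. By (5), its height at $t$ is
$$\lesssim-0.09t'-\frac{1-136R^2\varepsilon}{\varepsilon}(t-t')+1040R^3\varepsilon t\le-\frac t{20}.$$
Lemma 8(c) gives the same bound for $h_F$. ∎

### D.2 Proof of Lemma 6

Let $b(t)$ be an independent Poisson process of rate $1+0.4\varepsilon$, plus a large multiple of $\eta(t)$, rounded up. It exceeds the number of every S-block held by $F$.

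Take the positive parts of the leads of the brake's youngest S-blocks over $b(t)$. They obey the rules, in the third case of Section A.3. So both peers of the brake have $h\lesssim0.4t$.

On $[t',t'']$, the brake's input holds all blocks up to height $t/2-O(\eta)$. Its link therefore always delivers the oldest block missing at $u$. Apply Lemma 10 with $f=F$ and $m=O(t')$. It gives $y\le Q_0$ from time $C_3t'$. Choose $M_0$ so that $\mathbb P(Q_0\le M_0)\ge1/2$ in equilibrium. ∎

### D.3 Proof of Lemma 7

We work on the good event, at times between $C_1n$ and $\tau$ that are $O(n)$. There $\nu=O(n^{2/3})$. Call a block *recent* if it was mined in the last $O(\nu)$ time units. Before $\tau$, the oldest block missing at $F$ is not recent, so every feed ring delivers it.

**Step 1: Lags are usually bounded.** Let $W$ consist of all mined A-blocks and all blocks of $F$ and the brake. It grows at rate at most $5R$.

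Let $X_0=|(B_F\cup B_o)\setminus B_u|$. For $1\le i\le L$, let $X_i$ count the blocks of $W$ missing at the $i$th peer of the brake's delay line. Both $X_0$ and $|B_F\setminus B_{U_0}|$ are dominated by stable $M/M/1$ queues.

For $i\ge1$, the lag $X_i$ rises at rate at most $5R$. It falls at rate at least $10R$ whenever $X_i>X_{i-1}$. The drift of $e^{X_i/10}$ is thus at most
$$-0.4R\,e^{X_i/10}+R\,e^{X_{i-1}/10}.$$
By induction on $i$, these lags have bounded exponential moments after a time $O(\nu)$. So the expected time in $[C_1n,Hn]$ during which one of them exceeds $M$ is at most $\delta_Mn+o(n)$, where $\delta_M\to0$ as $M\to\infty$.

**Step 2: The upcoming blocks are usually typical.** Let $j$ be the number of the first A-block that $F$ lacks. Let $m^-$ count the S-blocks before it that $F$ lacks, and let $m^+$ count the S-blocks after it that $F$ holds. These definitions refer to the whole mining sequence, including future blocks. Put
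$$G_j=\sup_{i\ge0}\Big(\frac{2i}{3\varepsilon}-\#\{\text{S-blocks between A-blocks }j\text{ and }j+i\}\Big).$$
This has an exponential tail.

We have $m^+\le G'_j$, where $G'_j$ counts the S-blocks mined while A-block $j$ travels to $Z$ and to all the $P_k$. Indeed, any later S-block is preceded by $j$ on its way to $F$. The travel times are bounded by busy periods of stable $M/M/1$ queues, so $G'_j$ has a bounded second moment.

Consider the condition
$$m^++G_j\le M+m^-.\tag{6}$$
Each feed ring of $F$ lowers $m^-$ or advances $j$. For a given $j$, at most $\lceil G_j+G_j'-M\rceil_+$ feed rings therefore occur while (6) fails. There are $O(n)$ values of $j$. So the expected time during which (6) fails is also at most $\delta_Mn+o(n)$, after enlarging $\delta_M$.

Call a time *ready* if $y\le M$, the lags of Step 1 are at most $M$, and (6) holds.

**Step 3: Attempts.** Condition on the mining processes. An *attempt* from a ready time has two stages.

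In the first unit of time, the only rings in the network must be the following, in order:

1. $M$ rings of $F\to U_0$;
2. $M+M'$ rings of $P_0\to U_0$;
3. $M+M'$ rings of $U_0\to F$.

At most $M$ S-blocks outside $F$ are present in lane $0$. So $F$ gains at least $M'$ A-blocks, or all those of $P_0$. It gains at most $M$ S-blocks.

For the second stage, restart $Q$ with every coordinate equal to $M$, using the feed of $F$ as base. Also restart from $0$ the queue that dominates $|B_F\setminus B_{U_0}|$. Call a ring of lane $0$ *clear* if this queue is empty and $Q_L=0$. By Lemma 9, clear rings on each link of the lane have the same long-run rate, at least $6\varepsilon R$.

The attempt *succeeds* if the first stage occurs and, for all elapsed times $t$ in the second stage:

- the two counts of clear rings differ from their rate times $t$ by at most $m_0+t^{2/3}$;
- $Q_0\le m_0+t^{2/3}$;
- the links into $F$ have rung at most $m_0+3Rt$ times.

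Choose $m_0$ so that these three conditions have positive probability. It does not depend on $M'$.

**Step 4: After a success, the feed of $F$ delivers only S-blocks until $\tau$.** We argue by induction over rings.

For the brake and its delay line, count the S-blocks outside $F$. By Lemma 8(b), a peer whose count is at most $n/8$ holds exactly that many of the oldest S-blocks missing at $F$. So as long as the feed of $F$ delivers S-blocks, these counts obey the rules and are bounded by $Q$.

At a clear ring, lane $0$ then has no S-block to send. The ring passes an A-block if one is available. Consider the last time $U_0$ had no A-block for $F$, and the last earlier time $P_0$ had none for $U_0$. There are two cases.

- If $P_0$ did run out, in either stage, then $F$ misses only $O(\nu)$ A-blocks, since $6\varepsilon R$ exceeds their mining rate. These blocks are recent, so the oldest block missing at $F$ is an S-block.
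- Otherwise, $F$ has gained $i\ge M'+6\varepsilon Rt-3m_0-3t^{2/3}$ A-blocks since the ready time.

In the second case, use (6). At the ready time, $F$ lacked at least $2i/(3\varepsilon)-M$ S-blocks older than A-block $j+i$. It has since gained at most $M+m_0+3Rt$ S-blocks. The first quantity grows like $4Rt$. If $M'$ is large, it exceeds the second for all $t$. So again the oldest missing block is an S-block, which completes the induction.

**Step 5: A success clears the backlog.** Suppose the attempt starts by time $Hn$, when $O(Hn)$ blocks are present.

In the network of Theorem 2, $F$ now gains S-blocks at rate at least $1+0.9\varepsilon\ge\lambda_S+0.1\varepsilon$. Hence $\tau\le C_2Hn$.

In the network of Theorem 1, lane $0$ gives $F$ all non-recent A-blocks within time $O(Hn)$. From then on, consider the rings of lane $k\ge1$ at which $Q_L=0$ and $U_k$ does not lag $F$. By Lemma 9, they have rate at least $3c_k/4=1.5R/K$ on each link. Each passes a block of miner $k$ if a non-recent one is available. That miner's rate is at most $R/K$, so again $\tau\le C_2Hn$.

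**Step 6: Repeating attempts.** Start an attempt at the first ready time. After each failure, start another at the next ready time.

Success, and the time at which a failure becomes evident, depend only on subsequent rings. Their joint law does not depend on $n$ or on the state. The total duration of the failures before the first success is therefore bounded in probability. With probability tending to $1$, either $\tau\le C_2Hn$, or the ready times in $[C_1n,Hn]$ have measure at most $\sqrt n$.

Take $M\ge M_0$ large. By Markov's inequality, the conditions of Steps 1 and 2 fail for a total time at most $n/8$, except with probability $O(\delta_M)+o(1)$.

At every remaining time that is not ready, $y>M\ge X_L$. Then $P$ holds an S-block outside $F$. By Lemma 8(b), it holds the oldest block missing at $F$. Since $\delta_M$ can be made arbitrarily small, the lemma follows. ∎

## Appendix E: Proofs of Theorems 1 and 2

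The construction is effective and all its rates are rational. It has $O(K+L)=O(R^6)$ peers, apart from those that implement $\Phi$. The assumed ranges of $\lambda_S$ cover the stated ranges of $\lambda$.

### E.1 If $\mathcal M$ Does Not Halt

Let $T_0=100t_0$, with $t_0$ large. The *prepared state* is as follows, up to rounding.

- All blocks up to height $0.6T_0$ have been mined, with one A-block after every $1/\varepsilon$ S-blocks. The peer $Z$ holds them all.
- $F$ and the $U_k$ hold the blocks up to height $-0.1T_0$.
- Clock gate $0$ has output $E_0$ and its inner peer on its ray. Clock gate $1$ has $g_u=h_o=T_0/2$. All other gates are at rest.
- Bank $0$ has contents $w_0(1+z^*)$. Every other register has the larger of its input's height and $sT_0$. The watchdog has height $s_1T_0+w_0E_0/4$.
- Both peers of the brake have $h=0.3T_0$ and $g=T_0/2$.
- Rays, $\Gamma$, and min and max peers are as in Lemma 1. No fast or delay link has a block to send.

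This state is reachable from the empty state. Mine the blocks, and fill $Z$, $F$, the rays and $\Gamma$, passing their blocks along fast links. Raise the brake's output by its feed and update its inner peer. Load A-blocks into the brake and the inner peer of clock gate $1$ through their input links. Raise the clock outputs and peak peers by their feeds. Finally, fill the remaining peers in acyclic order.

Fix $\eta_0=\nu_0$ so that the good event has probability at least $1/2$. Work on that event, up to the first time $T$ at which $Z$ or $P$ lacks the oldest block missing at $F$.

By Lemma 5 the floor is low, and by Lemma 2 the clock is regular. The errors in Lemma 4 are $O(t_0^{-1/3}\kappa^{-j})$. For large $t_0$, Lemma 3(b) therefore shows that the life register has content $w\ge7w_0/4$ in every phase $n\equiv0$.

By Lemma 4, at time $(1-w)E_n/s$ the watchdog's input exceeds $s_1t$ by
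$$\approx E_n\,\frac{w-3w_0/2}{1-3w_0/2}\ge\frac{w_0E_n}4.$$
The watchdog keeps this excess. The next such time is $\lesssim\kappa^3E_n/s$, and until then $(s_2-s_1)t\lesssim w_0E_n/8$. So the alarm stays inhibited and at rest.

The brake's input thus has $h\approx s_2t\ll0.3t$, and its link carries only A-blocks. Both peers of the brake keep $g\approx t/2$, and the feed gives $h\approx0.3t$. By Lemma 8(a), $P$ holds all blocks up to height $0.3t-O(\eta)$, far above $F$. Hence $T=\infty$.

The floor is therefore low forever, and the system never becomes consistent. A reachable state has positive probability of never returning to the empty state, so the chain is transient.

### E.2 If $\mathcal M$ Halts

Start from any state with $n$ blocks. We show that, for a suitable constant $H$,
$$\mathbb P(\tau\le C_2Hn)\to1\quad\text{uniformly as }n\to\infty.\tag{7}$$

Suppose that the good event occurs, that $\tau>C_2Hn$, and that the second alternative of Lemma 7 holds. By Lemma 5, the floor is low on $[0,Hn]$, with errors $O(n)$ whose constants do not depend on $H$.

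Let $H_1$ and $H_2$ be large constants. We claim that there is a time $T\in[H_1n,H_3n]$, with $H_3$ independent of $H$, such that
$$h_\Psi(t)\lesssim s_1t+T\qquad\text{on }[T,H_2T].\tag{8}$$
We take $H=H_2H_3$.

If no clock output reaches $st$ on $[H_1n,H_1H_2n]$, then the watchdog's input is $\lesssim st$ there. So (8) holds with $T=H_1n$.

Otherwise, by Lemma 2, the clock is regular from a time at most $2\kappa^2H_1H_2n$. The map $\Phi$ is Lipschitz, and the errors in Lemma 4 are $O(1/H_1)$. Apply Lemma 3(a) to each stretch of $k$ iterations. If $H_1$ is large, then after a bounded number of phases the life register always has content at most $5w_0/4$. By Lemma 4, the watchdog's input is then $\lesssim s_1t$, which gives (8).

By (8), the alarm is released from time $2T/(s_2-s_1)$. Its output is $\approx t/2$ from time $t'=6T/(s_2-s_1)$. Choose $H_2>1+6C_3/(s_2-s_1)$. Lemma 6 then gives $y\le M_0$ on a subset of $[C_1n,Hn]$ of measure at least $T/2-O(n)$. For large $H_1$, this exceeds $n/4$, contradicting the second alternative of Lemma 7. This proves (7).

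At time $\tau$, the floor misses at most $n/4$ S-blocks. By Lemma 8, it misses at most $\varepsilon n$ A-blocks, and every other peer misses at most $O(\nu)$ further blocks. So at most $n/2$ blocks remain.

Put $\tau'=\min(\tau,C_2Hn)$. The number of blocks at time $\tau'$ is at most $n$ plus a Poisson variable of mean $O(n)$. By (7) and uniform integrability, its expectation is at most $3n/4$ for large $n$.

We now use the Foster–Filonov criterion [13, Chapter 8] in the following form. An irreducible chain with bounded jump rates is positive recurrent if there are only finitely many states of each size, sizes change by at most one per jump, and every state of sufficiently large size $n$ has a stopping time in $[n,Cn]$ at which the expected size is at most $3n/4$. With size equal to the number of blocks, this completes the proof. ∎

## Appendix F: Remaining Proofs from Section 3

### F.1 Proof of Corollary 1

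Suppose that always $\overline\mu\le N^{1/7}\underline\mu$. Given $\mathcal M$, choose $R$ so large that the network of Theorem 1 has $N^{1/7}<R/2$.

If $\mathcal M$ does not halt, then $\underline\mu\le\lambda_0$. If it halts, then $\overline\mu\ge R\lambda_0/2$, so $\underline\mu>\lambda_0$. This decides the halting problem. ∎

### F.2 Proof of Corollary 2

The mean cycle length is the increasing limit of computable sums over finite paths of the chain. It is infinite for a transient chain.

Suppose there were a computable bound. For the network of Theorem 2 at rate $\lambda_0$, compute these sums while simulating $\mathcal M$. Exactly one of two things eventually happens: $\mathcal M$ halts, or a sum exceeds the bound. This decides the halting problem. ∎

### F.3 Proof of Proposition 1

With one miner, each peer $q$ holds an initial segment of the blocks, of length $x_q$. A ring of $(p,q)$ increments $x_q$ exactly when $x_p>x_q$. These updates are monotone and commute with adding a constant to all coordinates.

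Let $W$ be a nonempty set of non-miners. Define $x^W(t)$ by starting the peers of $W$ at $0$ and giving all other peers infinitely many blocks. Let $x(t)$ be this process when $W$ is the set of all non-miners. By the subadditive ergodic theorem, almost surely,
$$\mu:=\lim_{t\to\infty}\frac{\min_qx_q(t)}t=\sup_{t\in\mathbb N}\frac{\mathbb E\min_qx_q(t)}t,$$
$$\mu_W:=\lim_{t\to\infty}\frac{\max_{q\in W}x^W_q(t)}t=\inf_{t\in\mathbb N}\frac{\mathbb E\max_{q\in W}x^W_q(t)}t.$$

By monotonicity, blocks leave at rate at most $\mu$, so the system is transient for $\lambda>\mu$. Any $n$ initial blocks leave within expected time $(1+o(1))n/\mu$. So the Foster–Filonov criterion gives positive recurrence for $\lambda<\mu$.

Monotonicity also gives $\mu\le\mu_W$ for every $W$. For the converse, take a subsequential limit of $x(nt)/n$. Its coordinates are Lipschitz, and their minimum is $\mu t$. At a positive time where all of them are differentiable, let $W$ be the set of coordinates attaining the minimum. Each of these has derivative $\mu$.

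For a short time, all other peers stay strictly ahead. So $W$ evolves as in $x^W$, from positions that agree up to $o(n)$, and its maximum has speed $\mu_W$. Hence $\mu=\min_W\mu_W$.

The expectations above can be computed to any precision by truncating the number of rings. They give computable approximations converging to $\mu$ from below and from above. ∎
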